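# On the Price of Consistency in Learning Majority Functions and the Exact Tradeoff Between Communication and Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Majority Rule computes each of $n$ binary weights from the corresponding component of $m$ examples, with no communication between the weights. Fang and Venkatesh found that it fits the examples when $m$ is below $n/(\pi\log n)$ or above $\pi n\log n$, and fails in between. We ask how many bits the weights must exchange to close this gap. For random examples and $m=o(n)$ we determine the answer, including its constant. It is asymptotic to $nm[1-H(D)]$, where $H$ is the binary entropy and $4D(1-D)=n/(\pi m\log n)$. A polynomial time protocol attains this cost, and no amount of interaction or computation improves on it. In particular, exceeding the capacity of Majority Rule by any fixed percentage requires broadcasting a fixed fraction of all the data. For examples of an unknown Majority function the same formula is correct within a factor of four. With more examples, perfect generalization costs $\Omega(n)$ bits for each error that Majority Rule is expected to make.

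## 1 INTRODUCTION

### 1.1 Majority Functions and Communication

Write $\mathbb B=\{-1,1\}$, and take $n$ odd to avoid ties. Given examples $\mathbf u^1,\dots,\mathbf u^m\in\mathbb B^n$, we seek $\mathbf w\in\mathbb B^n$ whose *margins* are all positive:

$$S_\alpha=\sum_{i=1}^n w_iu_i^\alpha>0,\qquad \alpha=1,\dots,m. \tag{1}$$

Such a vector is *consistent*. Two distributions are standard for this binary integer program. *Random* examples are independent and uniform on $\mathbb B^n$. *Separable* examples are independent and uniform on $\{\mathbf u:\langle\mathbf w^s,\mathbf u\rangle>0\}$, where the unknown solution vector $\mathbf w^s$ is uniform on $\mathbb B^n$. In both cases the labels have been absorbed into the examples.

Regard the examples as the rows of an array $U$ with columns $\mathbf u_1,\dots,\mathbf u_n\in\mathbb B^m$. Venkatesh's Majority Rule [16] sets $w_i=\operatorname{sgn}\sum_\alpha u_i^\alpha$, with $\operatorname{sgn}0=1$. On random examples its capacity, the largest number of examples it can fit with high probability, is asymptotic to $n/(\pi\log n)$ [6]. On separable examples it fails at the same point and recovers at $\pi n\log n$ [5].

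Fang and Venkatesh [5] emphasize that the rule is *local*: $w_i$ depends only on column $i$. How much locality must be given up to be consistent inside the gap?

To make this precise, give column $i$ to processor $i$. The processors share random coins and write bits on a common blackboard. The coins and the board determine who writes next and when to stop. At the end, processor $i$ chooses $w_i$ from its column, the coins and the board. A *$B$-bit protocol* never writes more than $B$ bits in all. Computation is unrestricted. Majority Rule has $B=0$, while $B=nm$ suffices to disclose everything. Our findings are as follows.

- With $\beta nm$ bits, for fixed $0\le\beta<1$, the capacity on random examples is asymptotic to
$$\frac1{4D(1-D)}\cdot\frac n{\pi\log n},\qquad\text{where } H(D)=1-\beta .$$
- For either distribution, protocols with $o(nm)$ bits have no better lower threshold than Majority Rule.
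- To fit a linear number of random examples, a protocol must write $nm\,(1-O(\log\log n/\log n))$ bits.
- On separable examples, protocols with $n^{o(1)}$ bits per weight are inconsistent throughout the gap, with the same constants at both ends.

Here $H$ is measured in bits. Logarithms without a subscript are natural.

Earlier work treats the two extremes. Chayti [4] discusses the limitations of a class of local rules containing Majority Rule. With access to the whole array, Kim and Roche [10] and Li, Schramm and Zhou [11] fit a linear number of examples efficiently. For Gaussian examples, Zhang and Sun [19] do so with only $O(\log^* n)$ matrix–vector products. Each product $U\mathbf w$, however, combines data from all the processors. Work on distributed learning of half-spaces, such as [2], divides the examples among the parties, whereas we divide the components.

The nearest lower bounds are those of Woodruff and Zhang [18] and Braverman et al. [1]: $n$ parties need $\Omega(n)$ bits to approximate the sum of their bits to within its standard deviation. We borrow from this line of work the idea that a short conversation leaves a sum with large conditional variance (see also [13]). Those bounds do not settle our question, since the processors choose the signs in (1) and need not estimate any margin. We know of no earlier communication lower bound for (1) in this model.

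### 1.2 The Corrected Majority Rule

Let $n/(\pi\log n)<m=o(n)$, and define $v$ and $D\in(0,\frac12)$ by

$$v=4D(1-D)=\frac n{\pi m\log n}. \tag{2}$$

Our protocol has three steps, detailed in Section 2.3.

1. A *reserve* of $o(n)$ processors write out their columns.
2. Every other processor adopts its Majority Rule weight. It writes a compressed version of $w_i\mathbf u_i$ in which slightly less than a fraction $D$ of the entries are wrong.
3. Everyone estimates the margins from the board. The reserve chooses its weights so as to equalize the estimates.

Each margin is then about $n\sqrt{2/(\pi m)}$, plus a compression error of variance about $nv$. The largest of the $m$ errors is about $\sqrt{2nv\log n}$, and (2) balances these two quantities. The cost per entry is Shannon's rate-distortion function $1-H(D)$ [14].

Let $\mathcal E$ be the event that the output of a protocol is consistent. Both $m$ and $B$ depend on $n$.

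**Theorem 1** *Fix $\lambda,\epsilon\in(0,1)$, and let $(1+\lambda)\frac n{\pi\log n}\le m=o(n)$. As $n\to\infty$:*

*(a) There is a polynomial time protocol with $B\le nm[1-(1-\epsilon)H(D)]$ for which $\mathbf P(\mathcal E)\to1$, on random and on separable examples.*

*(b) If $B\le nm[1-(1+\epsilon)H(D)]$, then $\mathbf P(\mathcal E)\to0$ for every protocol on random examples.*

*(c) If $B\le(\frac14-\epsilon)\,nm[1-H(D)]$, then $\mathbf P(\mathcal E)\to0$ for every protocol on separable examples.*

When $m\gg n/\log n$ the cost is $(1-o(1))nm$. Even then, (a) and (b) determine the asymptotic number of bits that can be saved. The second theorem covers the rest of the gap.

**Theorem 2** *Fix $\lambda\in(0,1)$ and $A>0$, and let the examples be separable. As $n\to\infty$:*

*(a) There is $c=c(\lambda,A)>0$ such that, if $(1+\lambda)\frac n{\pi\log n}\le m\le An$ and $B\le c\,nm$, then $\mathbf P(\mathcal E)\to0$ for every protocol.*

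*(b) There is an absolute $c>0$ such that, if $n\le m\le(1-\lambda)\pi n\log n$ and*
$$B\le c\,n^2\sqrt{n/m}\;e^{-m/(\pi n)},$$
*then $\mathbf P(\mathcal E)\to0$ for every protocol.*

*(c) If $n\le m\le\pi n\log n$, there is a protocol with $B=O(n^2e^{-m/(2\pi n)}\log^{3/2}n)$ for which $\mathbf P(\mathcal E)\to1$.*

## 2 PROOFS

Throughout, $n$ is large, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive constants whose values may change. "With high probability" means with probability tending to one.

We use Feller's form of Cramér's theorem [7]. If $X$ is a sum of independent centered variables bounded by a fixed constant, $V=\operatorname{Var}X$, and $z\ge0$, then

$$\mathbf P\{X<-z\sqrt V\}\sim\Phi(-z)\quad\text{uniformly as }(1+z^3)/\sqrt V\to0, \tag{3}$$

where $\Phi$ is the Gaussian distribution function.

### 2.1 Dependencies

For lower bounds we may fix the coins, and let each processor finish by announcing its weight. There are then at most $2^{B+n}$ transcripts. The arrays producing a given transcript form a *rectangle* $R_1\times\dots\times R_n$, with $R_i\subseteq\mathbb B^m$, on which the output is constant.

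Let $\mathbf P_0$ be the law of random examples and $\mathbf P_s$ the law of separable examples given $\mathbf w^s$. Then

$$\mathbf P_s\le2^m\,\mathbf P_0. \tag{4}$$

Under $\mathbf P_s$ the columns are dependent, and $u_i^\alpha$ has mean $\theta w_i^s$, where

$$\theta=2^{-(n-1)}\binom{n-1}{(n-1)/2}=\sqrt{\frac2{\pi n}}\,\bigl(1+O(1/n)\bigr).$$

Let $\mathbf Q_s$ be the law with the same means and *independent* entries. We first compare $\mathbf P_s$ with $\mathbf Q_s$ on rectangles.

For $\mathbf b\in[-1,1]^n$, let $\operatorname{Maj}(\mathbf b)=\mathbf E\operatorname{sgn}\sum_ix_i$, where the $x_i$ are independent signs with means $b_i$.

**Claim 1:** There is an absolute constant $K_0$ such that
$$1+\operatorname{Maj}(\mathbf b)\le\exp\Bigl(\theta\sum_ib_i+K_0|\mathbf b|^2/n\Bigr).$$

PROOF: Put $\mu=\sum_ib_i/\sqrt n$, $\tau=|\mathbf b|^2/n$, $\rho=\sqrt{\mu^2+\tau}$ and $t=\theta\sqrt n\in[\frac34,1]$. The right side is $e^{t\mu+K_0\tau}$. The left side is at most $2$. For $\mu<0$ it is at most $2e^{-\mu^2/2}$, by Hoeffding's inequality. This settles $|\mu|\ge3$, so assume $|\mu|\le3$. For any fixed $\tau_0>0$, the case $\tau\ge\tau_0$ is settled by taking $K_0\ge4/\tau_0$. The case $\rho=0$ is trivial.

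Suppose that $0<\rho\le\rho_0=1/1200$. The Fourier expansion of majority gives $\operatorname{Maj}(\mathbf b)=\sum_{k\text{ odd}}c_ke_k(\mathbf b)$, where $e_k$ is the elementary symmetric polynomial and $c_1=\theta$. By Parseval's identity, $|c_k|\le\binom nk^{-1/2}\le(k/n)^{k/2}$. For complex $\zeta$,
$$\Bigl|\prod_i(1+\zeta b_i)\Bigr|\le\exp\bigl(|\zeta|\sqrt n\,|\mu|+|\zeta|^2n\tau/2\bigr).$$
Cauchy's estimate on $|\zeta|=\sqrt{k/n}/\rho$ gives $|e_k|\le(\rho\sqrt{n/k})^ke^{\sqrt k+k/2}$ (cf. [9]). Hence $|c_ke_k|\le(5\rho)^k$. Summing over odd $k\ge3$, we obtain for $K_0\ge1$
$$1+\operatorname{Maj}(\mathbf b)\le1+t\mu+200\rho^3\le1+t\mu+\rho^2/6\le e^{t\mu}(1+K_0\tau).$$
The last step uses $e^x\ge1+x+x^2/3$ for $|x|\le1$.

If $\tau_0\le\rho_0^2/2$, the remaining case has $\tau\le\tau_0$ and $\rho_0/2\le|\mu|\le3$. By the Berry–Esseen theorem the left side is $2\Phi(\mu/\sqrt{1-\tau})+O(n^{-1/2})$. The function $\log(2\Phi)$ is strictly concave, with value $0$ and slope $\sqrt{2/\pi}$ at the origin. So $e^{\mu\sqrt{2/\pi}}-2\Phi(\mu)$ has a positive minimum on this range of $\mu$. Taking $\tau_0$ small and $n$ large finishes the proof. ∎

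**Claim 2:** Let $K=16(K_0+1)$ and $p=1+K/n$. If $E$ is a disjoint union of at most $2^\ell$ rectangles, then
$$\mathbf P_s(E)\le2^{K\ell/n}\,\mathbf Q_s(E)^{1/p}.$$

PROOF: We may take $\mathbf w^s=(1,\dots,1)$. We show that for nonnegative functions $f_i$,

$$\mathbf E_{\mathbf P_s}\prod_if_i(\mathbf u_i)\le\prod_i\|f_i\|_p, \tag{5}$$

with norms taken under $\mathbf Q_s$. This is an inequality of Brascamp–Lieb type, in the spirit of [3].

Let $m=1$. By scaling we may assume $f_i(x)=1+b_ix$, and the left side is then $1+\operatorname{Maj}(\mathbf b)$. Put $h=f_i/(1+\theta b_i)$. Under $\mathbf Q_s$ we have $\mathbf Eh=1$ and $\mathbf E|h-1|\ge|b_i|/2$. The inequalities of Jensen and Pinsker give
$$\log\|h\|_p\ge\frac{p-1}p\,\mathbf E\,h\log h\ge\frac{p-1}{2p}(\mathbf E|h-1|)^2\ge\frac{Kb_i^2}{16n}.$$
Also $\log(1+\theta b_i)\ge\theta b_i-b_i^2/n$. Thus $\log\|f_i\|_p\ge\theta b_i+K_0b_i^2/n$, and Claim 1 gives (5).

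For larger $m$, apply this case to the last row with the others fixed. That replaces each $f_i$ by its $p$-norm in the last variable, and (5) follows by induction.

Taking indicators gives $\mathbf P_s(R)\le\mathbf Q_s(R)^{1/p}$ for every rectangle $R$. Now sum over the rectangles, using Hölder's inequality and $1-1/p\le K/n$. ∎

The next claim limits what any choice of weights can achieve. For $\mathbf a\in\mathbb R^m$ let $\kappa(\mathbf a)=\mathbf E_{\mathbf P_0}|\langle\mathbf a,\mathbf u_1\rangle|$. Then

$$\tfrac12|\mathbf a|\le\kappa(\mathbf a)\le\sqrt{2/\pi}\,|\mathbf a|+\|\mathbf a\|_\infty. \tag{6}$$

The lower bound is Khintchine's inequality. The upper bound holds because the Wasserstein distance from $\langle\mathbf a,\mathbf u_1\rangle/|\mathbf a|$ to the standard Gaussian is at most $\sum_\alpha|a_\alpha|^3/|\mathbf a|^3$ [8].

**Claim 3:** Fix a set $J$ of $N$ columns and let $m\to\infty$. Under $\mathbf P_0$ or $\mathbf P_s$, with high probability,
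$$\Bigl|\sum_{i\in J}|\langle\mathbf a,\mathbf u_i\rangle|-N\kappa(\mathbf a)\Bigr|\le C\sqrt{Nm}\,|\mathbf a|\qquad\text{for all }\mathbf a\in\mathbb R^m.$$

PROOF: Call the difference $Z_{\mathbf a}$. Since $\bigl||\langle\mathbf a,\mathbf u\rangle|-|\langle\mathbf a',\mathbf u\rangle|\bigr|\le|\langle\mathbf a-\mathbf a',\mathbf u\rangle|$, the increment $Z_{\mathbf a}-Z_{\mathbf a'}$ has sub-Gaussian norm at most $C\sqrt N|\mathbf a-\mathbf a'|$ under $\mathbf P_0$. For such a process, Dudley's inequality [17, Theorem 8.1.6] gives $\sup_{|\mathbf a|\le1}|Z_{\mathbf a}|\le C\sqrt N(\sqrt m+t)$ except with probability $2e^{-t^2}$. Take $t=\sqrt m$, and use (4) for $\mathbf P_s$. ∎

### 2.2 Inconsistency

We show that the variance which the blackboard leaves in the margins of a consistent vector can total only about $n^2/(\pi\log n)$.

Let $\psi(x)=H\bigl(\frac{1-\sqrt{1-x}}2\bigr)$ be the entropy of a sign with variance $x$, so that $\psi(v)=H(D)$. The expansion
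$$\psi(x)=1-\frac1{\log2}\sum_{k\ge1}\frac{(1-x)^k}{2k(2k-1)}$$
shows that $\psi$ is increasing and concave on $[0,1]$. Since $\psi(0)=0$ and $\psi(1)=1$, we have $\psi(x)\ge x$. Also, for $t\ge1$,

$$\psi(x')\ge t\,\psi(x)\quad\Longrightarrow\quad x'\ge tx. \tag{7}$$

A *cell* for a weight vector $\mathbf w$ is a set of $2^F$ arrays parametrized by $F$ free signs $x_j^\alpha$, with $(\alpha,j)$ ranging over a subset of $\{1,\dots,m\}\times\{1,\dots,n\}$, on which
$$S_\alpha=\text{constant}_\alpha+g\sum_jx_j^\alpha .$$
Here $g$ is $1$ or $2$. A *box* is a nonempty subset of a cell obtained by restricting each vector $(x_j^\alpha)_\alpha$ separately. If the box has $2^{F-L}$ elements, we call $L$ its *deficiency* and

$$W=g^2F\,\psi^{-1}\Bigl(1-\frac{L+n^{3/2}}F\Bigr) \tag{8}$$

its *hidden variance*. Set $W=0$ if $F\le L+n^{3/2}$. Note that $W$ increases with $F$ and decreases with $L$.

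**Claim 4:** Let $m\to\infty$ with $m=O(n)$, and fix $\eta>0$. Suppose the support of $\mathbf P_0$ or $\mathbf P_s$ is partitioned into boxes, and on each box the output is the weight vector of its cell. Then the probability that the output is consistent and the box containing $U$ has

$$W\ge\bigl(1+\eta+C\sqrt{m/n}\bigr)^2\frac{n^2}{\pi\log n} \tag{9}$$

tends to zero, uniformly in the partition and in $\mathbf w^s$. The constant $C$ is absolute.

PROOF: Condition on a box satisfying (9). The array is uniform on it, so the vectors $(x_j^\alpha)_\alpha$ are independent. Expose the rows in order. Given the earlier rows, the signs $x_j^\alpha$ in row $\alpha$ are independent. Let $v_j^\alpha$ be their conditional variances. Let $M_\alpha$ be the conditional mean of $S_\alpha$, and $V_\alpha=g^2\sum_jv_j^\alpha\le4n$ its conditional variance.

*The variances are large.* Take $-\log_2$ of the conditional probability of each free sign as it is exposed. These $F$ terms add up to $F-L$. They have conditional means $\psi(v_j^\alpha)$ and bounded conditional second moments. Since $F=O(n^2)$, Chebyshev's inequality for martingales gives $\sum\psi(v_j^\alpha)\ge F-L-n^{3/2}$ with high probability. By concavity, $\sum_\alpha V_\alpha\ge W$.

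*Few rows can have a small mean.* Fix a small $\delta>0$ and put $z=(1-\delta/2)\sqrt{2\log n}$. Among rows with $V_\alpha\ge\sqrt n$, call $\alpha$ *endangered* if $M_\alpha\le z\sqrt{V_\alpha}$, and *safe* otherwise. This status is determined by the earlier rows. By (3), an endangered row has $S_\alpha<0$ with conditional probability at least $n^{-1+\delta/2}$. So the probability of meeting at least $n^{1-\delta/4}$ endangered rows and satisfying them all is at most $\exp(-n^{\delta/4})$.

*The other rows need large margins.* Put $a_\alpha=\sqrt{V_\alpha/n}\le2$ on safe rows and $a_\alpha=0$ elsewhere. Outside an event of probability $o(1)$, consistency now implies
$$n|\mathbf a|^2\ge W-m\sqrt n-4n^{2-\delta/4}\ge(1-\delta)W.$$
By the definition of a safe row, $\sum a_\alpha M_\alpha\ge z\sqrt n\,|\mathbf a|^2$. The sum $\sum a_\alpha(S_\alpha-M_\alpha)$ is a martingale of variance at most $16nm$, so with high probability its modulus is at most $n^{5/4}$. This is negligible beside $\sqrt n\,|\mathbf a|^2\ge cn^{3/2}/\log n$. Therefore

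$$\sum_\alpha a_\alpha S_\alpha\ge(1-\delta)\sqrt{2n\log n}\,|\mathbf a|^2. \tag{10}$$

All these estimates are uniform in the box, so we may remove the conditioning. Claim 3 holds for all vectors at once, and with (6) it gives
$$\sum_\alpha a_\alpha S_\alpha=\sum_iw_i\langle\mathbf a,\mathbf u_i\rangle\le\sqrt{2/\pi}\,n|\mathbf a|+2n+C\sqrt{nm}\,|\mathbf a|.$$
Compare this with (10), noting that $|\mathbf a|\to\infty$. We obtain
$$(1-\delta)^{3/2}\sqrt{\pi W\log n}\le n\bigl(1+o(1)+C\sqrt{m/n}\bigr).$$
This contradicts (9) if $\delta$ is small enough in terms of $\eta$ and the absolute constant in (9) is large enough. ∎

We can now prove part (b) of Theorem 1. Under $\mathbf P_0$ the set of all arrays is a cell, with $x_i^\alpha=w_iu_i^\alpha$, $g=1$ and $F=nm$. The rectangles of a protocol are boxes. Those with $L>B+2n$ have total probability at most $2^{-n}$. Since $\psi(v)\ge v\ge1/\log n$, the others satisfy
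$$1-\frac{L+n^{3/2}}{nm}\ge(1+\epsilon/2)\,\psi(v).$$
By (7), they have $W\ge(1+\epsilon/2)nmv=(1+\epsilon/2)n^2/(\pi\log n)$. As $m=o(n)$, Claim 4 gives the result.

The same argument applies when $m=\Theta(n)$. If $\mathbf P(\mathcal E)$ stays bounded away from zero, Claim 4 forces
$$1-\frac{B+2n+n^{3/2}}{nm}\le\psi\Bigl(\frac C{\log n}\Bigr)=O\Bigl(\frac{\log\log n}{\log n}\Bigr),$$
as asserted in the introduction. For $m\ge2n$, a union bound shows that with high probability no consistent vector exists at all.

For separable examples we need cells that lie inside the support of $\mathbf P_s$. We build them by changing entries in pairs, so that the margins of $\mathbf w$ move while those of $\mathbf w^s$ do not. Let
$$d=\tfrac12\bigl(n-|\langle\mathbf w,\mathbf w^s\rangle|\bigr).$$

**Claim 5:** Let $m\ge n/(\pi\log n)$. Every $B$-bit protocol induces a partition of the support of $\mathbf P_s$ as in Claim 4, with $g=2$. With high probability, the box containing $U$ has $L\le B+2n$ and $F\ge d\,(m/2-m^{2/3})$.

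PROOF: Fix a rectangle $R$ with output $\mathbf w$. Choose $d$ disjoint pairs $j=(i,i')$ with $w_i=w_i^s$ and $w_{i'}=-w_{i'}^s$. Call two arrays equivalent if they agree on the unpaired columns and on every vector $w_i^s\mathbf u_i+w_{i'}^s\mathbf u_{i'}$. Equivalent arrays give $\mathbf w^s$ the same margins. So the support of $\mathbf P_s$ is a union of equivalence classes.

Each class is a cell. Where $w_i^su_i^\alpha+w_{i'}^su_{i'}^\alpha=\pm2$, both entries are fixed. Where this sum is zero, $x_j^\alpha=w_i^su_i^\alpha$ is free, and the pair contributes $2x_j^\alpha$ to $S_\alpha$. A nonempty intersection of $R$ with a class is a box. As $R$ varies, these boxes partition the support.

For one $R$, the boxes with $L>B+2n$ have total probability at most $2^{-B-2n}$, since each occupies at most that fraction of its cell. Over all $R$ the total is at most $2^{-n}$.

Finally, the event $w_i^su_i^\alpha+w_{i'}^su_{i'}^\alpha=0$ is invariant under $\mathbf u^\alpha\mapsto-\mathbf u^\alpha$, so it has probability $\frac12$ under $\mathbf P_s$. By Hoeffding's inequality and a union bound, with high probability it occurs in at least $m/2-m^{2/3}$ rows for each of the $\binom n2$ possible pairs. ∎

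To prove part (c) of Theorem 1, first note that the output is nearly orthogonal to $\mathbf w^s$. By (4), the joint law of $(\mathbf w^s,U)$ is at most $2^m$ times the law under which they are independent and uniform. Hence
$$\mathbf P\{|\langle\mathbf w,\mathbf w^s\rangle|>2\sqrt{nm}\}\le2^{m+1}e^{-2m}\to0.$$
As $m=o(n)$, Claim 5 gives $F\ge(\frac14-o(1))nm$ with high probability. Since $v\le1/(1+\lambda)$, we have $1-H(D)\ge c_\lambda>0$. Therefore
$$1-\frac{L+n^{3/2}}F\ge1-(1-3\epsilon)(1-H(D))\ge(1+3\epsilon c_\lambda)\,\psi(v).$$
By (7) and (8), $W\ge(1+3\epsilon c_\lambda-o(1))\,nmv$. Claim 4 completes the proof of (c).

### 2.3 Consistency

We now specify the protocol of Section 1.2. Holding back columns for later repairs is an idea of Kim and Roche [10]. Linear programming followed by discrepancy rounding was used for this problem in [11].

The reserve has $n_0=\lceil n^{3/4}m^{1/4}\rceil$ processors, so that $\sqrt{nm}\ll n_0\ll n$. The other $n_1=n-n_0$ processors use Majority Rule and compress $\mathbf y_i=w_i\mathbf u_i$.

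**Claim 6:** Using shared coins and polynomial time, a processor can describe any $\mathbf y\in\mathbb B^m$ in $m[1-(1-\epsilon/2-o(1))H(D)]$ bits. The reconstruction is $z^\alpha=y^\alpha e^\alpha$, where the law of $\mathbf e\in\mathbb B^m$ does not depend on $\mathbf y$. Each $e^\alpha$ equals $-1$ with the same known probability $D'\le(1-\epsilon/2)D$.

PROOF: Let $k=\lfloor\log n\rfloor$ and $r=\lfloor(1-\epsilon/2)Dk\rfloor$. By (2), $Dk\ge vk/4\to\infty$. The greedy algorithm covers $\mathbb B^k$ by at most $(k+1)2^k/\binom kr$ Hamming balls of radius $r$, in time polynomial in $n$. Naming a center takes $k-kH(r/k)+O(\log k)$ bits. By concavity, $H(r/k)\ge(1-\epsilon/2-o(1))H(D)$. The term $O(\log k)$ is negligible, because
$$kH(D)\ge Dk\log_2(1/D)\ge\min\{\sqrt k,\ \tfrac12Dk\log_2k\}\gg\log k.$$

Split $\mathbf y$ into blocks of length $k$, padding the last at negligible cost. Apply a random cyclic shift to each block, and multiply it componentwise by a uniform sign vector. Announce the nearest center, breaking ties by a fixed rule. The reconstruction undoes the two random operations.

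The masked block is uniform, and independent of both $\mathbf y$ and the shift. So the law of the error does not depend on $\mathbf y$, and is invariant under shifts. Each block has at most $r$ errors, and $D'$ can be found by enumeration. ∎

Use independent coins for different processors. With the reserve's $n_0m$ bits, the total cost is at most $nm[1-(1-\epsilon)H(D)]$.

Put $\gamma=1-2D'$. With sums over the processors outside the reserve, define
$$T_\alpha=\gamma\sum_iz_i^\alpha,\qquad X_\alpha=\sum_i(y_i^\alpha-\gamma z_i^\alpha),\qquad\overline T=\frac1m\sum_\alpha T_\alpha.$$
The $T_\alpha$ can be computed from the board. The reserve solves

$$\sum_{i\in\text{reserve}}\xi_iu_i^\alpha=\overline T-T_\alpha\quad(\alpha=1,\dots,m),\qquad-1\le\xi_i\le1, \tag{11}$$

choosing arbitrary weights if there is no solution.

A vertex solution of (11) has at most $m$ coordinates other than $\pm1$. Any point of $[-1,1]^m$ can be rounded to signs while changing $m$ given linear forms, with coefficients in $[-1,1]$, by $O(\sqrt m)$ each. This is the rounding form of Spencer's theorem [15]. It takes randomized polynomial time, by iterating the partial coloring algorithm of Lovett and Meka [12] from the given point. All reserve processors run this computation with the same coins and adopt the resulting signs. Then

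$$S_\alpha=X_\alpha+\overline T+O(\sqrt m). \tag{12}$$

**Claim 7:** Under $\mathbf P_0$ or $\mathbf P_s$, with high probability, (11) is solvable and all the margins (12) are positive.

PROOF: First work under one of the product laws $\mathbf P_0$ and $\mathbf Q_s$. The entries of $\mathbf y_i$ are exchangeable and add up to $|\sum_\alpha u_i^\alpha|$. Since $\theta\sqrt m\to0$, their common mean is $\bar y\sim\sqrt{2/(\pi m)}$. So $T_\alpha$ has mean $T_*=n_1\gamma^2\bar y$, and $X_\alpha$ has mean $X_*=n_1(1-\gamma^2)\bar y$. Hence
$$X_*+T_*\sim\Lambda,\qquad\text{where }\Lambda=n\sqrt{2/(\pi m)}=\sqrt{2nv\log n}.$$

The summands $y_i^\alpha(1-\gamma e_i^\alpha)$ of $X_\alpha$ are independent and bounded by $2$. Their second moment is
$$1-\gamma^2=4D'(1-D')\le(1-\eta)v,\qquad\eta=\epsilon^2/4.$$
As $\Lambda=o(nv)$, the inequalities of Bernstein and Hoeffding give

$$\mathbf P\{X_\alpha-X_*<-(1-\eta/4)\Lambda\}\le n^{-1-\eta/3},\qquad\mathbf P\{|T_\alpha-T_*|>t\sqrt n\}\le2e^{-t^2/2}. \tag{13}$$

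Given the coins, each of these events is determined by the two bits $(y_i^\alpha,z_i^\alpha)$ from each column. It is therefore a disjoint union of at most $4^n$ rectangles. Apply Claim 2 and average over the coins with Jensen's inequality. Under $\mathbf P_s$, the bounds (13) then hold with each right side raised to the power $1/p=1-o(1)$ and multiplied by $4^K$. Here $X_*$ and $T_*$ remain the means under $\mathbf Q_s$.

Thus, under $\mathbf P_0$ or $\mathbf P_s$, with high probability $X_\alpha\ge X_*-(1-\eta/4)\Lambda$ for all $\alpha$. Also $\mathbf E\sum_\alpha(T_\alpha-T_*)^2=O(nm)$, so with high probability this sum is $o(n_0^2)$. Then the right side of (11) has norm $o(n_0)$, and $|\overline T-T_*|=o(n_0/\sqrt m)=o(\Lambda)$.

The values of the left side of (11) form a convex set with support function $\sum_{i\in\text{reserve}}|\langle\mathbf a,\mathbf u_i\rangle|$. By Claim 3 and (6), this is at least $n_0|\mathbf a|/3$ for all $\mathbf a$. So the set contains the ball of radius $n_0/3$ about the origin, and (11) is solvable. Finally $\sqrt m=o(\Lambda)$, so (12) gives $S_\alpha\ge(\eta/4-o(1))\Lambda>0$. ∎

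This proves part (a) and completes Theorem 1.

### 2.4 Perfect Generalization

Let $q$ be the probability that a sum of $m$ independent signs of mean $\theta$ is negative, with ties counted one half. Then $nq$ is the expected number of weights that Majority Rule gets wrong. For $m\le An$ we have $q\ge q_A>0$. For $n\le m\le\pi n\log n$, (3) gives, as in [5],

$$q=\Theta\bigl(\sqrt{n/m}\;e^{-m/(\pi n)}\bigr). \tag{14}$$

**Claim 8:** On separable examples, every $B$-bit protocol satisfies
$$\mathbf P\{\mathbf w=\mathbf w^s\}\le2^{K(1+B/n)}e^{-nq/2}.$$

PROOF: By Claim 2 and $p\le2$,
$$\mathbf P_s\{\mathbf w=\mathbf w^s\}\le2^{K(1+B/n)}\,\mathbf Q_s\{\mathbf w=\mathbf w^s\}^{1/2}.$$
If $\mathbf w^s$ is uniform and $U$ is drawn from $\mathbf Q_s$, the pairs $(w_i^s,\mathbf u_i)$ are independent. Majority Rule is then a most probable value of $\mathbf w^s$ given the whole array. So no estimator is correct with probability above $(1-q)^n$. Average over $\mathbf w^s$ and use Jensen's inequality. ∎

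**Claim 9:** There are absolute constants $A_0$ and $C$ for which the following hold with high probability.

(i) If $m\ge A_0n$, then $\mathbf w^s$ is the only consistent vector.

(ii) For a given $t\ge1$, no other vector within Hamming distance $2t$ of $\mathbf w^s$ is consistent on the first $\lceil C\sqrt{tn}\log n\rceil$ examples, provided there are that many.

PROOF: A vector at distance $h\ge1$ from $\mathbf w^s$ errs on an example with probability $\mathbf P\{|Z|>|X|\}$, where $Z$ and $X$ are independent sums of $h$ and $n-h$ fair signs. As $n$ is odd, $|Z|\ne|X|$. The probability is therefore at least
$$\mathbf P\{|Z|\ge\sqrt h\}\,\mathbf P\{|X|\le\sqrt h\}\ge c\sqrt{h/n}.$$
So the vector survives $k$ examples with probability at most $e^{-ck\sqrt{h/n}}$. Sum over the vectors, using $\binom nh\le e^{2\sqrt{hn}}$ for (i) and $\binom nh\le n^h$ for (ii). ∎

We turn to Theorem 2. For part (a), pass to a subsequence on which $m/n$ converges. If the limit is zero, Theorem 1(c) applies whenever $c\le c_\lambda/8$. Suppose the limit is positive.

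Flipping a fixed set of outputs turns a protocol into another protocol. Apply Claim 8 to every such set of size at most $\sigma n$ or at least $(1-\sigma)n$, where $\sigma<\frac12$. For $B\le cnm$ this gives
$$\mathbf P\{d\le\sigma n\}\le2\cdot2^{H(\sigma)n}\,2^{K(1+cAn)}\,e^{-nq_A/2}.$$
This tends to zero if $\sigma$ and $c$ are small enough in terms of $A$. Take also $c\le\sigma/12$. By Claim 5, with high probability $F\ge\sigma nm/3$ and $L+n^{3/2}\le F/2$. Then $W=\Omega(n^2)$, and Claim 4 proves (a).

For part (b), the range $n\le m\le A_0n$ is covered by (a), with an absolute constant. Beyond it, Claim 9(i) shows that consistency requires $\mathbf w=\mathbf w^s$. By (14), $nq\to\infty$, and the hypothesis gives $B\le n^2q/(4K)$ if $c$ is small. Claim 8 then gives $\mathbf P\{\mathbf w=\mathbf w^s\}\to0$.

For part (c), let $t=ne^{-m/(\pi n)}\log n$ and $k=\lceil C\sqrt{tn}\log n\rceil$. If $k\ge m$, disclose the whole array and search for a consistent vector. Otherwise each processor announces its Majority Rule weight and its first $k$ entries. All then search, within distance $t$ of the announced vector, for a vector consistent on those $k$ examples. By (14) and Markov's inequality, with high probability $\mathbf w^s$ qualifies. By Claim 9(ii), no other vector does. The cost is at most $n(k+1)$ bits, as required. This completes Theorem 2.

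## 3 NUMERICAL VALUES

The table evaluates the limiting cost in Theorem 1 for random examples. The load is $m$ divided by the capacity $n/(\pi\log n)$ of Majority Rule. The entries come from the formula; they are not simulations.

| Load | 1.01 | 1.1 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|---|
| $D$ | 0.450 | 0.349 | 0.146 | 0.067 | 0.026 | 0.0025 |
| Bits per entry, $1-H(D)$ | 0.007 | 0.067 | 0.399 | 0.645 | 0.828 | 0.975 |

Doubling the capacity of Majority Rule thus takes a conversation about forty percent as long as the data.

## 4 DISCUSSION

The gap in which Majority Rule fails cannot be closed by a cleverer local rule or by light coordination between the weights. At a fixed percentage above the lower threshold, the cost of consistency is already of the order of the whole data set. It remains of that order while $m=O(n)$, and then falls as the examples begin to identify the solution vector.

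Two questions remain open, both for separable examples. For $m=o(n)$ our bounds differ by a factor of four. The loss comes from the pairing in Claim 5, which leaves only about $nm/4$ signs free, and we expect the upper bound to be the truth. For $m=x\pi n\log n$ with fixed $0<x<1$, Theorem 2 places the cost between $n^{2-x-o(1)}$ and $n^{2-x/2+o(1)}$. We have not determined the exponent, and the protocol given for this range is not computationally efficient.
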